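# Polylogarithmic Gradient Complexity for Discrete Sampling via Continuous Intermediates

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based discrete samplers try to replace the $d$ coordinate updates of a Gibbs sweep by a few gradient evaluations. Li and Zhang (2026) argued that these samplers are held back by staying on discrete states, and proposed passing through continuous intermediates. We prove that continuous intermediates reduce the worst-case query complexity from nearly linear to polylogarithmic. Let the energy be any polynomial of fixed degree whose gradient is $L$-Lipschitz on $[-1,1]^d$. From every state and at every temperature, we simulate a sweep of block Gibbs sampling to total variation error $\delta$ with $L^6\,\mathrm{polylog}(Ld/\delta)$ gradient evaluations. No Metropolis–Hastings correction is used. The main tool is a Hubbard–Stratonovich transformation for interactions of any fixed order. In contrast, samplers that query only discrete states need $\Omega(d/\log d)$ queries, already for cubic energies with independent coordinates.

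## 1. Introduction

Many discrete distributions are specified by an energy that extends smoothly to a continuous domain. One gradient of this extension carries information about all $d$ coordinates. Gibbs-with-Gradients (Grathwohl et al., 2021) and the discrete Langevin sampler (Zhang et al., 2022) use the gradient at the current state to build a proposal. The cDLS sampler of Li and Zhang (2026) first moves to a continuous intermediate and evaluates the gradient there. It performs well in experiments, often without a Metropolis–Hastings (MH) step. That work leaves open whether intermediates can do something that no purely discrete sampler can, and how large the gain can be.

For quadratic energies, a Gaussian auxiliary vector makes all coordinates conditionally independent (Hubbard, 1959; Martens and Sutskever, 2010). Dense cubic interactions are much less understood. Even for the high-temperature $p$-spin model, the best total variation guarantee we know of takes $\tilde O(d^{1/3})$ parallel time with polynomial work (Anari et al., 2026).

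We show that polylogarithmically many gradients suffice in total, for every polynomial energy of fixed degree with bounded $L$. Our contributions are:

- We construct a randomized intermediate that makes a weak polynomial interaction separable, with exponentially small error uniformly over the cube (Theorem 2).
- We use it to simulate block Gibbs sampling for interactions of any strength (Theorem 4). Entropy and spectral gap bounds for the Gibbs sampler then transfer, with a polylogarithmic number of gradients in place of each sweep (Theorem 5).
- We prove a lower bound of $\Omega(d/\log d)$ queries for all purely discrete samplers on the same class (Theorem 6).

Related work is discussed in Appendix A, and the proofs are in Appendices B–E.

## 2. Preliminaries

The target is
$$\pi(\theta)\propto\exp(U(\theta)),\qquad \theta\in\Theta=\prod_{i=1}^d\Theta_i,\tag{1}$$
where each $\Theta_i\subset[-1,1]$ is finite. We call $[-1,1]^d$ the cube. The sampler may evaluate $\nabla U$ anywhere in the cube, and we count these evaluations, in exact arithmetic. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

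**Assumption 1.** *The energy $U$ is a polynomial of degree at most $r$, where $r\ge2$, and $\|\nabla^2U\|\le L$ on the cube, where $L\ge1$.*

The sampler knows $r$ and $L$ but not the coefficients of $U$. The linear part of $U$ is unrestricted. Examples with $L=O(1)$ include Markov random fields of order $r$ with bounded total interaction per variable, Ising models with bounded spectral norm and, with high probability, mixed $p$-spin models with $p\le r$ at any fixed temperature.

Constants $C$ depend only on $r$ and may change from line to line. Accuracy is controlled by an integer $\ell\ge C_0\log(2d)$, where $C_0=C_0(r)$ is sufficiently large. We set
$$\eta=\ell^{-r-1},\qquad \tau=\eta^{r+2},\qquad \lambda=(\tau/L)^4 .$$

**Tensors.** For a symmetric tensor $T$, let $T[v]$ be its contraction with $v$ in one slot, and $T[z^j]$ its contraction with $j$ copies of $z$. For any tensor of order $k\ge2$, define
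$$\|T\|_*=\max\big\{|T[u,u',v_3,\dots,v_k]|:\ |u|,|u'|\le1,\ \|v_j\|_\infty\le1\big\}.$$
A *contraction query* returns the vector $T[v_1,\dots,v_{k-1}]$. For $\theta$ in the cube and $2\le k\le r$,
$$\|\nabla^kU(\theta)\|_*\le CL,\tag{2}$$
and a contraction query to $\nabla^kU(\theta)$ costs $C$ gradient evaluations.

To see both facts, scale the $v_j$ into the cube. The point $s_0\theta+\sum_js_jv_j$ lies in the cube when all $|s_j|\le1/r$. The gradient and Hessian at this point are polynomials in $s$ of degree less than $r$. Interpolation on a fixed grid expresses their coefficients as fixed linear combinations of values inside the cube.

**Block Gibbs Sampling.** The kernel $G_\lambda$ puts each coordinate in a set $S$ independently with probability $\lambda$, and resamples $\theta_S$ from $\pi(\cdot\mid\theta_{S^c})$. A *sweep* is $\lceil1/\lambda\rceil$ steps of $G_\lambda$. We say that $\pi$ *tensorizes entropy* with constant $\kappa\ge1$ if
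$$\mathrm{Ent}_\pi f\le\kappa\sum_i\mathbb E_\pi\,\mathrm{Ent}(f\mid\theta_{-i})\qquad\text{for all }f\ge0 .$$
Tensorization of variance is defined in the same way. It says that the random-scan Gibbs sampler has spectral gap at least $1/(\kappa d)$.

## 3. Discrete Langevin Sampler via Randomized Intermediates

### 3.1. What Gradients at Discrete States Can Miss

Take $\Theta=\{\pm1\}^d$. If $U$ is quadratic, then $\nabla U$ is affine. Binary expansion recovers the gradient at any point of the cube, to high accuracy, from logarithmically many gradients at discrete states. So log-quadratic targets cannot exhibit a large separation.

At degree three this argument breaks down. The function $(3z_i-z_i^3)/2$ equals $z_i$ at $z_i=\pm1$, but its derivative vanishes there. Its slope is visible only from the interior. Interior gradients give access to all the contractions in (2), and the rest of this section turns that access into a sampler.

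### 3.2. Continuous Intermediates via Degree Reduction

Let $n\le d$, and let $\psi(z)=\sum_{k=2}^rT_k[z^k]$ on $\mathbb R^n$, with $T_k$ symmetric and $\|T_k\|_*\le\eta$. Given $z\in[-1,1]^n$, we draw auxiliary vectors whose log-likelihood cancels the interactions in $\psi$, one order at a time.

A *term* of order $k$ is given by a symmetric tensor $T$ of order $k$, and has one of two types:
$$\text{type I: }\ E(z)=T[z^k],\qquad\quad \text{type II: }\ E(z)=-\tfrac12\big|T[z^{k-1}]-q\big|^2,$$
where $q$ is a given vector. A term of order one is linear or constant. For $k\ge2$, write $M=T[z^{k-2}]$ and $a=T[z^{k-1}]=Mz$.

Below, $\xi,\xi',\xi_j$ are fresh standard Gaussian vectors and $\mathsf p$ denotes a conditional density. The symbol $\doteq$ means equality up to a quantity that depends on the auxiliary vectors but not on $z$.

**Stage 1: Creating a Centered Residual.** For type I, draw $y'=z+\xi'$ and $y=a+z-y'+\xi$. For type II, draw $y=a+\xi$. Put $s=y-a$. Expanding the squares gives
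$$\text{I:}\quad E+\log\mathsf p(y',y\mid z)\doteq\langle2y'+y,z\rangle-|z|^2+T[y'][z^{k-1}]-\tfrac12|s|^2,\tag{3}$$
$$\text{II:}\quad E+\log\mathsf p(y\mid z)\doteq T[q-y][z^{k-1}]-|s|^2.\tag{4}$$
Each case produces a type I term of order $k-1$ and a remainder $-\frac\gamma2|s|^2$, with $\gamma=1$ or $\gamma=2$ respectively. At the state that generated it, $s$ equals $\xi-\xi'$ or $\xi$, so it is a centered Gaussian independent of $M$. As a function of $z$ with $y$ fixed, however, $|s|^2$ has degree $2k-2$.

**Stage 2: Removing the Residual.** For $j=1,\dots,\ell$, let
$$t_j=\cos\frac{(2j-1)\pi}{2\ell},\qquad g_j(x)=1-2t_jx+x^2 .$$
We use the following identities, proved in Appendix B:
$$\sum_jt_j=0,\qquad\prod_jg_j(x)=1+x^{2\ell},\qquad\frac2\ell\sum_j\frac{1-t_j^2}{g_j(x)}=\frac{1+x^{2\ell-2}}{1+x^{2\ell}}.\tag{5}$$
With $b=\sqrt{2\gamma/\ell}$, draw
$$w_j=bz+v_j,\qquad v_j=b\,g_j(M)^{-1}(M-t_j)s+g_j(M)^{-1/2}\xi_j.\tag{6}$$
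Since $g_j(x)=(x-t_j)^2+1-t_j^2$, completing the square gives
$$\log\mathsf p(w_j\mid z,y)\doteq-\tfrac{1-t_j^2}2|v_j|^2-\tfrac12\big|bs-(M-t_j)v_j\big|^2+\tfrac{b^2(1-t_j^2)}2\big\langle s,g_j(M)^{-1}s\big\rangle+\tfrac12\log\det g_j(M).$$
By (5), the third summands add up to almost exactly $\frac\gamma2|s|^2$, and the log-determinants almost cancel. In the second summand the top degree in $z$ cancels exactly:
$$bs-(M-t_j)v_j=q_j-T[w_j][z^{k-2}]-bt_jz,\qquad q_j:=by+t_jw_j.\tag{7}$$
Substituting $v_j=w_j-bz$ and summing over $j$, we obtain
$$\begin{aligned}-\tfrac\gamma2|s|^2+\sum_j\log\mathsf p(w_j\mid z,y)\doteq{}&\Big\langle b\sum_jw_j,z\Big\rangle-\gamma|z|^2+\mathrm{err}\\&+\sum_j\Big(-bt_jT[w_j][z^{k-1}]-\tfrac12\big|T[w_j][z^{k-2}]-q_j\big|^2\Big),\end{aligned}\tag{8}$$
where $|\mathrm{err}|\le(|s|^2+n)\|M\|^{2\ell-2}$ whenever $\|M\|\le1$. The last line consists of $\ell$ terms of each type, all of order $k-1$.

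**Recursion and Projection.** The two stages replace a term by $2\ell+1$ children of lower order. We start from the type I terms $T_k[z^k]$ and recurse down to order one. Before a vector $y'$, $q-y$ or $w_j$ is inserted into a tensor to form a child, we project it onto $[-\ell,\ell]^n$.

Let $Y$ be the list of all vectors $y',y,w_j$ drawn. The tensors and vectors $q$ in the recursion are functions of $Y$ alone. Let $h(Y)$ be the sum of all the linear coefficients:

- $2y'+y$ from each use of (3);
- $b\sum_jw_j$ from each use of (8);
- the vector $T$ from each type I term of order one.

Every term of order at least two also contributes $-2|z|^2$. Let $c$ be four times the number of such terms, so that $c\le C\ell^{r-2}$. There are at most $C\ell^{r-1}$ terms in all.

### 3.3. Discrete Updates on a Random Block

The construction needs weak interactions. We obtain them by restricting to a random block $S$ and setting the large coefficients aside. This splits the conditional energy as $Q(z)+R(z)$. Here $Q$ is a sum of known functions of small disjoint sets of coordinates, called *clusters*, and $R(z)=\sum_{k=2}^rR_k[z^k]$ is weak.

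From the state $z$, we draw $h$ by applying Section 3.2 to $\psi=R(\cdot/\eta)$ at the point $\eta z$. The next state is drawn from
$$\mu_h(z')\propto\exp\Big(Q(z')-\frac{|z'-\theta^c|^2}{2\alpha}\Big),\qquad\theta^c=\frac h{c\eta},\qquad\alpha=\frac1{c\eta^2}.\tag{9}$$
This distribution factorizes over the clusters. The intermediate $\theta^c$ can be viewed as a gradient step $z+\alpha\nabla R(z)$ plus noise, with the noise shaped to remove the need for an MH correction.

> **Algorithm 1: One Block Update via Randomized Intermediates**
>
> **Input:** state $\theta$, accuracy parameter $\ell$.
>
> 1. For $2\le k\le r$, estimate all entries of $A_k=\nabla^kU(\theta)/k!$ to within $\tau$ (Appendix D). Let $H_k$ retain the estimates of magnitude above $2\tau$.
> 2. Put each coordinate in $S$ independently with probability $\lambda$. Join two coordinates of $S$ if they occur together in a nonzero entry of some $H_k$. The components are the clusters. If one has more than $\ell$ elements, return $\theta$.
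> 3. Let $R(z)$ be the part of degree at least two in $z$ of $\sum_k(A_k-H_k)_S[(z-\theta_S)^k]$, where the subscript $S$ restricts every index to $S$. Let $Q(z)=U(z,\theta_{S^c})-R(z)$, up to a constant.
> 4. Set $z\leftarrow\theta_S$. Repeat $\ell$ times: draw $h$, then draw $z\sim\mu_h$.
>
> **Output:** $(z,\theta_{S^c})$.

## 4. Theoretical Analysis

We first treat weak interactions, then general polynomial energies, and finally convergence and the lower bound.

### 4.1. The Weakly Interacting Case

**Theorem 2.** *In the setting of Section 3.2, there are a set $\mathcal G$ of outcomes and a function $\chi(Y)$, neither depending on $z$, such that for every $z\in[-1,1]^n$:*

i. $\mathbb P_z(Y\notin\mathcal G)\le e^{-\ell}$.

ii. *For every $Y\in\mathcal G$,*
$$\Big|\psi(z)+\log\mathsf p(Y\mid z)-\langle h(Y),z\rangle+\frac c2|z|^2-\chi(Y)\Big|\le e^{-\ell}.$$

iii. $\mathrm{Var}_z\,F(h)\le\ell^{2r}\,\mathrm{Lip}(F)^2$ *for every Lipschitz function $F$.*

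iv. *With $C\ell^r$ contraction queries, $h$ can be computed to $\ell_1$ error $e^{-\ell}$, except with probability $e^{-\ell}$.*

Part ii holds simultaneously for all $z$, including points far from the one that generated $Y$. Parts i and iii also hold at every state. This uniformity is why no warm start is needed.

**Theorem 3.** *Let $\rho\propto e^{Q+R}$ on a finite product set in $[-1,1]^n$, with $n\le d$. Suppose that the clusters of $Q$ have size at most $\ell$ and that $\|R_k\|_*\le\eta^{r+1}$ for all $k$. From any initial state, $\ell$ updates (9) produce a law within $e^{-\ell/2}$ of $\rho$ in total variation.*

### 4.2. Extension to General Polynomial Energies

**Theorem 4.** *Under Assumption 1, for every $\theta\in\Theta$, the output of Algorithm 1 is within $e^{-\ell/3}$ of $G_\lambda(\theta,\cdot)$ in total variation. The algorithm uses at most $CL^2\ell/\tau^2$ gradient evaluations and no function values. A sweep therefore costs $CL^6\ell^{O(r^2)}$ gradient evaluations.*

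This theorem assumes nothing about the temperature or the mixing of $\pi$. The coefficients may be sparse, dense or any mixture of the two.

### 4.3. Non-asymptotic Convergence and Separation

**Theorem 5.** *Under Assumption 1, for $0<\delta\le1/2$, repeated use of Algorithm 1 gives a sample within $\delta$ of $\pi$ in total variation at the following cost.*

i. ***Entropy tensorization.*** *If $\pi$ tensorizes entropy with constant $\kappa$, the number of gradient evaluations, including initialization, is at most*
$$C\kappa L^6\log^C(\kappa Ld/\delta).$$

ii. ***Spectral gap.*** *If $\pi$ tensorizes variance with constant $\kappa$ and the initial law is $\nu$, the same bound holds with $\kappa$ replaced by $\kappa\big(1+\log(1+\chi^2(\nu\|\pi))\big)$.*

iii. ***High temperature.*** *There is an absolute constant $L_0>0$ such that, if $\Theta=\{\pm1\}^d$ and $U$ is multilinear with $\|\nabla^2U\|\le L_0$ on the cube, then $C\log^C(d/\delta)$ gradient evaluations suffice, including initialization.*

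Part iii covers the mixed $p$-spin model at sufficiently high temperature, and every other energy of fixed degree that meets the same norm bound. For alphabets of bounded size, the remaining computation in parts i and iii is polynomial in $d,\kappa,L,1/\delta$, since each cluster has only $e^{O(\ell)}$ states.

Call a sampler *purely discrete* if it accesses the energy only through $(U(\theta),\nabla U(\theta))$ at states $\theta\in\Theta$. It may be randomized and adaptive, with unlimited memory and computation.

**Theorem 6.** *On $\Theta=\{\pm1\}^d$ there is a family of cubic energies, strongly concave on the cube and with $L=6$ and $\kappa=1$, for which every purely discrete sampler with total variation error at most $1/8$ needs at least $d/(32\log(d+1))$ queries in the worst case.*

Consider the class of energies with fixed $r\ge3$, $L\ge6$ and entropy tensorization constant $\kappa$. By Theorems 5 and 6, its worst-case query complexity is $\tilde\Omega(d)$ without continuous intermediates and $\mathrm{polylog}(d)$ with them.

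## 5. Conclusions

For polynomial energies of fixed degree, continuous intermediates reduce the gradient cost of a Gibbs sweep to a polylogarithm of the dimension, with high accuracy and no MH correction. Purely discrete samplers cannot match this. The results support the thesis of Li and Zhang (2026), although they concern a new sampler and not cDLS itself.

The logarithmic exponents are large, and we make no claim of practical speed. Non-polynomial energies are not covered. The lower bound uses an extension that is not multilinear, and we do not know whether a separation persists for multilinear extensions.

## A. Related Work

**Gradient-based Discrete Sampling** Zhang et al. (2022) and Li and Zhang (2026) study the bias of unadjusted samplers for nearly quadratic energies. Gissler et al. (2026) prove contraction under conditions of Dobrushin type. Rhodes and Gutmann (2022) combine a Gaussian auxiliary vector with a global quadratic approximation. Their sampler needs an MH step unless the energy is quadratic.

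**Auxiliary Fields** Körber et al. (2017) extend the Hubbard–Stratonovich transformation to many-body contact interactions, which can be treated one site at a time. The idea of assigning one Gaussian field to each quadratic factor of a polynomial in a matrix comes from the multiboson method of Lüscher (1994), where it represents a determinant. In (6) we choose the factors so that the determinant disappears, and shift the fields so that the degree drops.

**Parallel Sampling** Lee (2023) showed that block Gibbs sampling inherits the mixing bounds of single-site updates, and obtained parallel time $\tilde O(\sqrt d)$ for high-temperature $p$-spin models. Anari et al. (2026) improved this to $\tilde O(d^{1/3})$ with a quadratic proposal on each block. Chen et al. (2025) obtain polylogarithmic parallel time for high-temperature Ising models. We use Lee's outer chain, with blocks of nearly linear size. Lemma 7 below adapts the random submatrix arguments of Rudelson and Vershynin (2007) and Tropp (2008) to tensors.

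**Continuous Sampling** OpenAI (2026) and Guo et al. (2026) obtain $d^{o(1)}$ gradient complexity for smooth densities on $\mathbb R^d$ under strong log-concavity or a functional inequality. Their theorems concern continuous targets, and we do not use them.

## B. Proof of Theorem 2

**The identities (5).** Write $t_j=\cos\phi_j$. The numbers $e^{\pm\mathrm i\phi_j}$ are the $2\ell$ roots of $x^{2\ell}=-1$, which gives the first two identities. It also shows that $\ell^{-1}\sum_j\cos(m\phi_j)$ equals $(-1)^{m/2\ell}$ if $2\ell$ divides $m$, and zero otherwise. The generating function of the Chebyshev polynomials of the second kind gives
$$\frac{2\sin^2\phi_j}{g_j(x)}=\sum_{m\ge0}\big(\cos m\phi_j-\cos(m+2)\phi_j\big)x^m .$$
Averaging over $j$ and summing two geometric series gives the third identity.

**Size of the tensors.** Every tensor in the recursion has the form
$$T=\beta\,T_{k_0}[\bar u_1,\dots,\bar u_i],\tag{10}$$
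where $\beta$ is deterministic with $|\beta|\le1$, and the $\bar u$'s are projected vectors. For terms of order at least two, it follows that $\|M\|\le\ell^{r}\eta\le1/4$ for every $Y$ and every $z$ in the cube. In particular $g_j(M)\succeq1/2$, so (6) is always well defined.

Let $\mathcal G$ be the set of $Y$ for which no projection changes its argument and every $y$ satisfies $|y|\le\ell\sqrt n$.

**Part i.** Condition on the noise used by the ancestors of a term. Then $M$ is fixed. The vectors $s$, $v_j$ and $bs-(M-t_j)v_j$ are centered Gaussians with covariance of norm at most $C$.

Thus $y'$ and $w_j$ are each a point of the cube plus such a Gaussian. Now consider the $j$th type II child, and suppose that projection leaves $w_j$ unchanged. By (7), the child's vector $q-y$ equals
$$bt_jz+\big(bs-(M-t_j)v_j\big)-\xi,$$
where $\xi$ is the child's own noise. This has the same form. Finally, $|y|\le\sqrt n/4+|s|$. A union bound gives
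$$\mathbb P_z(Y\notin\mathcal G)\le Cn\ell^{r-1}e^{-\ell^2/C}\le e^{-\ell}.$$

**Part ii.** The density $\mathsf p(Y\mid z)$ is the product of the conditional densities in Section 3.2. For $Y\in\mathcal G$, the children used in the recursion are exactly those displayed in (3), (4) and (8). Those equations are algebraic identities in $z$, so their sum over all terms telescopes. For every $z$ in the cube, $|s|=|y-a|\le2\ell\sqrt n$. The total error is at most $C\ell^rn\,16^{1-\ell}\le e^{-\ell}$.

**Part iii.** Fix $z$, and let $\omega$ collect all the standard Gaussian vectors. Every vector $u$ in the construction is locally Lipschitz in $\omega$. Write $J(u)=\|\nabla_\omega u\|$. Projection does not increase $J$.

For a given term, let $J_0$ be the largest value of $J$ among the vectors in (10) and, for type II, the vector $q$. At a root, $J_0=0$. Both $J_0$ and $M$ depend only on the noise of ancestors.

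Let a dot denote differentiation along a unit direction in $\omega$. Since $T_{k_0}$ is symmetric, we may use the differentiated slot and the output slot as the two Euclidean slots of $\|\cdot\|_*$. Hence, for every vector $u$,
$$|\dot Mu|\le r\ell^{-1}J_0\|u\|_\infty .\tag{11}$$
This gives $J(y')\le1$, $J(s)\le2$ and $J(y)\le2+CJ_0$. The same argument gives $J(T)\le CJ_0$ for a term of order one.

The two functions of $M$ in (6) are analytic in the unit disc and bounded by $C$ on $|x|\le1/2$. Their $m$th Taylor coefficients are therefore at most $C2^m$. The derivative of $M^m$ is $\sum_{i+i'=m-1}M^{i'}\dot MM^i$. Using (11) and $\|M\|\le1/4$, we get
$$J(w_j)\le C+C\ell^{-1}J_0\sum_{i\ge0}2^i\big(\|M^is\|_\infty+\|M^i\xi_j\|_\infty\big).$$
Given the ancestors, $M^is$ and $M^i\xi_j$ are centered Gaussians with coordinate variances at most $2\cdot16^{-i}$. So the sum has conditional $L^2$ norm at most $C\sqrt{\log(2n)}$, and
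$$\|J(w_j)\|_{L^2}\le C(1+\|J_0\|_{L^2}).$$
The same bound follows for $q_j$ and $q-y$.

Each term inherits at most $r$ vectors, and the recursion has depth less than $r$. By induction, every vector in it has $\|J\|_{L^2}\le C$. Therefore $\|J(h)\|_{L^2}\le C\ell^{r-1}\le\ell^r$. The Gaussian Poincaré inequality gives part iii.

**Part iv.** By (10), a multiplication by $M$ costs one contraction query. Truncate the Taylor series in (6) after $C_1\ell$ terms. There are $C\ell^{r-1}$ series to apply, so the total cost is $C\ell^r$.

Except with probability $e^{-\ell}$, all the Gaussian vectors have norm at most $\ell\sqrt n$. Each truncation then has error at most $C\ell\sqrt n\,2^{-C_1\ell}$. An error of Euclidean size $\Delta$ in the inherited vectors changes $M$ by at most $C\Delta$ in operator norm, and so changes the new vectors by at most $C\ell\sqrt n\,\Delta$. There are fewer than $r$ levels, so a large enough $C_1=C_1(r)$ gives the stated accuracy. ∎

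## C. Proof of Theorem 3

Let $P$ be the kernel of update (9) with $h$ computed exactly. By Theorem 2.iv, the numerical error changes each step by at most $Ce^{-\ell}$ in total variation. In this appendix, a subscript $z$ refers to the construction run at the point $\eta z$.

**Approximate stationarity.** Let $z\sim\rho$. Resampling $z$ from its exact conditional law given $Y$ preserves $\rho$. By Theorem 2.ii, this conditional law is within $Ce^{-\ell}$ of $\mu_h$ when $Y\in\mathcal G$. Together with Theorem 2.i, this gives
$$\|\rho P-\rho\|_{\rm TV}\le Ce^{-\ell}.\tag{12}$$

**Likelihood ratios.** Put $\Lambda=\ell^r$ and $\Phi(\zeta)=\psi(\zeta)+\frac c2|\zeta|^2$. Then $\|\nabla^2\Phi\|\le c+1\le\Lambda$ on the cube. For $\zeta$ and $\zeta+t$ in the cube and $Y\in\mathcal G$, Theorem 2.ii gives
$$\frac{\mathsf p(Y\mid\zeta+t)}{\mathsf p(Y\mid\zeta)}=\big(1+O(e^{-\ell})\big)\exp\big(\langle h-\nabla\Phi(\zeta),t\rangle-D\big),\tag{13}$$
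where $D=\Phi(\zeta+t)-\Phi(\zeta)-\langle\nabla\Phi(\zeta),t\rangle$ satisfies $|D|\le\Lambda|t|^2/2$.

Take $\zeta=\eta z$ and $t=\pm e_i/2$. The left side of (13) has expectation one, so Markov's inequality and Theorem 2.i give
$$\mathbb P_z\big(|h_i-\partial_i\Phi(\eta z)|>\Lambda\big)\le Ce^{-\ell}.\tag{14}$$

**Contraction.** Define the seminorm
$$\mathcal D(f)=\max_{z,\,(z^I)}\Big(\sum_I\big(f(z^I)-f(z)\big)^2\Big)^{1/2},$$
where $I$ runs over the clusters and each state $z^I$ agrees with $z$ outside $I$.

Let $|f|\le1$ and $F(h)=\mathbb E_{\mu_h}f$, so that $Pf(z)=\mathbb E_zF(h)$. The clusters are independent under $\mu_h$. Hence the covariance matrix of $\mu_h$ has norm at most $\ell$, and the Efron–Stein inequality gives $\mathrm{Var}_{\mu_h}f\le\mathcal D(f)^2$. Since $\nabla F=\eta\,\mathrm{Cov}_{\mu_h}(f(z'),z')$,
$$\mathrm{Lip}(F)\le\eta\sqrt\ell\,\mathcal D(f).\tag{15}$$

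Fix $z$ and a family $(z^I)$. The shift $t=\eta(z^I-z)$ satisfies $\|t\|_1\le2/\Lambda$ and $|t|\le2\eta\sqrt\ell$. Let $W_I(h)$ be the exponential in (13) for this shift and $\zeta=\eta z$, with the coordinates of $h-\nabla\Phi(\eta z)$ clipped to $[-2\Lambda,2\Lambda]$. Then $W_I\le C$. Moreover $W_I$ depends only on $h_I$ and is $C\eta\sqrt\ell$-Lipschitz.

We have $|\nabla\Phi(\eta z^I)-\nabla\Phi(\eta z)|\le2$. So by (14), under both $\mathbb P_z$ and $\mathbb P_{z^I}$, the probability that $Y\notin\mathcal G$ or that a coordinate in $I$ is clipped is at most $C\ell e^{-\ell}$. Applying (13) to $F$ and to the constant function gives
$$Pf(z^I)-Pf(z)=\mathrm{Cov}_z(F,W_I)+O(\ell e^{-\ell}).$$

For any unit vector $(\beta_I)$, the function $\sum_I\beta_IW_I$ is still $C\eta\sqrt\ell$-Lipschitz, because the clusters are disjoint. By Cauchy–Schwarz, Theorem 2.iii and (15),
$$\sum_I\beta_I\,\mathrm{Cov}_z(F,W_I)\le C\Lambda^2\eta^2\ell\,\mathcal D(f)=\frac C\ell\,\mathcal D(f).$$
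Maximizing over $\beta$, $z$ and $(z^I)$ yields
$$\mathcal D(Pf)\le\tfrac14\mathcal D(f)+C\ell\sqrt n\,e^{-\ell}.$$

**Conclusion.** Initially $\mathcal D(f)\le2\sqrt n$, so $\mathcal D(P^\ell f)\le C\ell\sqrt n\,e^{-\ell}$. Changing one cluster at a time shows that $P^\ell f$ has oscillation at most $C\ell n^{3/2}e^{-\ell}$. By (12), its mean under $\rho$ is within $C\ell e^{-\ell}$ of $\mathbb E_\rho f$. The total error, including numerical errors, is at most $C\ell n^{3/2}e^{-\ell}\le e^{-\ell/2}$. ∎

## D. Proof of Theorem 4

We first show that a random restriction makes a tensor with small entries small in the norm $\|\cdot\|_*$. We use two standard results.

- *Contraction principle* (Ledoux and Talagrand, 1991, Theorem 4.12). For independent random signs $\varepsilon_i$, a bounded set $\mathcal A\subset\mathbb R^d$ and $q\ge1$,
$$\Big\|\sup_{a\in\mathcal A}\Big|\sum_i\varepsilon_i|a_i|\Big|\Big\|_{L^q}\le2\,\Big\|\sup_{a\in\mathcal A}\Big|\sum_i\varepsilon_ia_i\Big|\Big\|_{L^q}.$$
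- *Matrix Bernstein inequality* (Tropp, 2012, Theorem 1.6). Let $Z_i$ be independent centered $d\times d$ matrices with $\|Z_i\|\le B$. Suppose that $\sum_i\mathbb EZ_iZ_i^\top$ and $\sum_i\mathbb EZ_i^\top Z_i$ have norm at most $V^2$. Then
$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2V^2+2Bt/3}\Big).$$
In particular, $\|\sum_iZ_i\|$ has $L^\ell$ norm at most $C\ell(V+B)$.

**Lemma 7.** *Let $T$ be a tensor on $\mathbb R^d$ of order $2\le k\le r$, with $\|T\|_*\le\Gamma$ and entries of magnitude at most $\tau'$. Let $S$ contain each coordinate independently with probability $\lambda$. With probability at least $1-e^{-\ell}$,*
$$\|T_S\|_*\le C\ell^r\big(\tau'+\sqrt\lambda\,\Gamma\big).$$

*Proof.* By Markov's inequality, it suffices to prove this bound for the $L^\ell$ norm of $\|T_S\|_*$.

**Decoupling.** Split $T$ according to which of its indices coincide. Fix one such pattern, which is a partition of the $k$ slots into $j$ groups. Color the coordinates independently and uniformly with $j$ colors. Let $G$ retain the entries of $T$ in which, for each $m$, all slots of group $m$ carry one index $i(m)$ and this index has color $m$. The part of $T$ with the given pattern equals $j^j\,\mathbb EG$. So it suffices to bound $G_S$ for a fixed coloring.

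Multiplying one slot coordinatewise by a vector in the cube does not increase $\|\cdot\|_*$. Forcing two slots to agree is an average of such operations, namely multiplying both by the same random sign vector. Hence $\|G\|_*\le\Gamma$.

Define the matrix-valued multilinear map
$$X(\zeta^1,\dots,\zeta^j)=\sum_{i_1,\dots,i_k}G_{i_1\dots i_k}\Big(\prod_m\zeta^m_{i(m)}\Big)e_{i_1}e_{i_2}^\top .$$
Its norm is at most $\Gamma$ when all arguments lie in the cube, and at most $\tau'$ when all are basis vectors. Moreover, with coordinatewise products,
$$\|G_S\|_*\le\max_{\|v^m\|_\infty\le1}\|X(\sigma^1v^1,\dots,\sigma^jv^j)\|,\tag{16}$$
where each $\sigma^m$ is the indicator of $S$. Different arguments of $X$ read disjoint sets of coordinates, so we may take the $\sigma^m$ to be independent.

**Replacing maxima by random signs.** The right side of (16) equals $\sup_a\sum_i\sigma_i^1|a_i|$, where
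$$a_i=u^\top X(e_i,\sigma^2v^2,\dots,\sigma^jv^j)\,u'$$
and the supremum is over unit vectors $u,u'$ and the remaining $v^m$. Every such $a$ has $\sum_i|a_i|\le\Gamma$. Centering, symmetrization and the contraction principle bound the $L^\ell$ norm of this supremum by
$$\lambda\Gamma+4\,\Big\|\sup_a\Big|\sum_i\varepsilon^1_i\sigma^1_ia_i\Big|\Big\|_{L^\ell}.$$
This replaces the maximum over $v^1$ by a random sign vector. Repeating the step for each argument gives the bound
$$C\lambda\Gamma+C\,\big\|\,\|X(\varepsilon^1\sigma^1,\dots,\varepsilon^j\sigma^j)\|\,\big\|_{L^\ell}.$$

**Bounding the random matrix.** Condition on all arguments but the first, and write the matrix as $\sum_i\varepsilon_i\sigma_iX_i$. Every signed sum of the $X_i$ has norm at most $\Gamma$. Averaging over signs shows that $\sum_iX_iX_i^\top$ and $\sum_iX_i^\top X_i$ have norm at most $\Gamma^2$. By matrix Bernstein, the $L^\ell$ norm is at most
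$$C\ell\Big(\sqrt\lambda\,\Gamma+d^{1/\ell}\max_i\big\|\,\|X_i\|\,\big\|_{L^\ell}\Big).$$
Here $d^{1/\ell}\le e$, and each $X_i$ is a map of the same kind with one argument fewer. After $j$ steps we reach matrices of norm at most $\tau'$, which proves the lemma. ∎

We now follow the steps of Algorithm 1.

**Estimating the large entries.** For independent random sign vectors $\varepsilon^2,\dots,\varepsilon^k$, the quantity
$$\big(A_k[\varepsilon^2,\dots,\varepsilon^k]\big)_{i_1}\,\varepsilon^2_{i_2}\cdots\varepsilon^k_{i_k}$$
is an unbiased estimate of $(A_k)_{i_1\dots i_k}$. One contraction query gives this estimate for all entries at once. By (2), its second moment is
$$\sum_{i_2,\dots,i_k}(A_k)_{i_1\dots i_k}^2=\mathbb E\,\big|A_k[\varepsilon^3,\dots,\varepsilon^k]\,e_{i_1}\big|^2\le CL^2.\tag{17}$$
Take the median of $C\ell$ means, each of $CL^2/\tau^2$ samples. All entries are then estimated to within $\tau$, except with probability $Cd^re^{-\ell}$. We estimate sorted index tuples and extend by symmetry. From now on, condition on accurate estimates. They are independent of $S$.

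Every entry retained in $H_k$ corresponds to an entry of $A_k$ of magnitude above $\tau$, and is at most twice as large as that entry. By (17), for each first index there are at most $CL^2/\tau^2$ retained entries, with total magnitude at most $CL^2/\tau$. The norm of a symmetric matrix is at most its largest absolute row sum, so $\|H_k\|_*\le CL^2/\tau$.

**The remainder is weak.** The tensor $A_k-H_k$ has entries of magnitude at most $3\tau$, and $\|A_k-H_k\|_*\le CL^2/\tau$. Since $\sqrt\lambda=\tau^2/L^2$, Lemma 7 gives
$$\|(A_k-H_k)_S\|_*\le C\ell^r\tau\qquad\text{for all }k,$$
except with probability $re^{-\ell}$. Expanding about $z=0$ only contracts slots with $\theta_S$, which lies in the cube. Hence $\|R_k\|_*\le C\ell^r\tau\le\eta^{r+1}$.

**The clusters are small.** The graph on all $d$ coordinates defined by the $H_k$ has maximum degree at most $\Delta=CL^2/\tau^2$. It has at most $d(e\Delta)^\ell$ connected sets of size $\ell$. The probability that $S$ contains one of them is at most $d(e\Delta\lambda)^\ell\le de^{-\ell}$.

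**Conclusion.** The function $Q$ equals $\sum_k(H_k)_S[(z-\theta_S)^k]$ plus an affine function, whose linear coefficient costs $C$ gradient evaluations. Up to a constant, it is therefore a known sum of functions of single clusters.

Outside the failure events above, Theorem 3 applies with $\rho=\pi(\cdot\mid\theta_{S^c})$. The total error is at most $Cd^re^{-\ell}+e^{-\ell/2}\le e^{-\ell/3}$.

Step 1 uses $CL^2\ell/\tau^2$ gradient evaluations. A contraction query to $R_k$ costs $C$ evaluations, so step 4 uses $C\ell^{r+1}$ more. The series have fixed length, so these counts hold on every run. ∎

## E. Proofs of Theorems 5 and 6

**Proof of Theorem 5.** Let $P_m$ be the kernel that resamples a uniformly random set of $m$ coordinates. We use three published results.

- If $\pi$ tensorizes entropy with constant $\kappa$, then $P_m$ contracts KL divergence to $\pi$ by a factor $1-c_0m/(\kappa d)$, for an absolute constant $c_0>0$. The same holds for variance and $\chi^2$ divergence (Lee, 2023, Theorem 1.1).
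- If $U$ is multilinear on $\{\pm1\}^d$ and $\|\nabla^2U\|\le L_0$ for a small absolute constant $L_0$, then the homogenization of $\pi$ is $\frac12$-fractionally log-concave (Anari et al., 2024, Theorem 2).
- For such a measure, $P_m$ contracts KL divergence by a factor $1-m(m-1)/(d+1)^2$ (Anari et al., 2021, Theorem 5).

The kernel $G_\lambda$ is the mixture of the $P_m$ with $m\sim\mathrm{Binomial}(d,\lambda)$. By convexity, it contracts the relevant divergence by $1-c_0\lambda/\kappa$ in parts i and ii. In part iii we take $L=1$, and the factor is at most $1-\lambda^2/5$ for $d\ge2$. For $d=1$ the energy in part iii is linear, and the initialization below is exact.

In parts i and iii, start from the product law $\nu\propto\exp\langle\nabla U(0),\theta\rangle$, which costs one gradient. On the cube, $U$ differs from its linearization at $0$ by at most $Ld/2$. Hence $\mathrm{KL}(\nu\|\pi)\le Ld$.

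Total variation is bounded by the square root of either divergence. So the exact chain $G_\lambda$ is within $\delta/2$ of $\pi$ after $N$ steps, where $N$ is respectively of order
$$\frac\kappa\lambda\log\frac{Ld}\delta,\qquad\frac\kappa\lambda\log\frac{1+\chi^2(\nu\|\pi)}\delta,\qquad\frac1{\lambda^2}\log\frac d\delta .$$
Theorem 4 holds at every state, so replacing $G_\lambda$ by Algorithm 1 adds an error of at most $Ne^{-\ell/3}$. Take $\ell$ to be a large constant times the logarithm appearing in the statement. The added error is then at most $\delta/2$. Multiplying $N$ by the cost in Theorem 4 gives the three bounds. ∎

**Proof of Theorem 6.** Let $\tanh\beta=1/2$. For $s\in\{\pm1\}^d$, define
$$U_s(z)=\frac\beta2\sum_is_i(3z_i-z_i^3)-2|z|^2 .$$
Since $3\beta<2$, the eigenvalues of the Hessian lie in $[-6,-2]$ on the cube. At a discrete state,
$$U_s(\theta)=\beta\langle s,\theta\rangle-2d,\qquad\nabla U_s(\theta)=-4\theta .$$
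The target is a product measure, so $\kappa=1$, and under it $\langle s,\theta\rangle$ has mean $d/2$. If the output $\hat\theta$ has total variation error at most $1/8$, then $\mathbb E\langle s,\hat\theta\rangle\ge d/4$ for every $s$.

Now draw $s$ uniformly, and fix the internal randomness of a sampler that makes at most $m$ queries. Gradients do not depend on $s$, and each function value has $d+1$ possibilities. So $\hat\theta$ lies in a set of at most $(d+1)^m$ states that does not depend on $s$.

For each fixed $\theta$, the variable $\langle s,\theta\rangle$ is sub-Gaussian with variance proxy $d$. The maximal inequality for sub-Gaussian variables, averaged over the internal randomness, gives
$$\frac d4\le\mathbb E\langle s,\hat\theta\rangle\le\sqrt{2dm\log(d+1)} .$$
Therefore $m\ge d/(32\log(d+1))$. ∎
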